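# The Eigenspace of a Debiased Randomized-Response Network Determines Every Perturbed Edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the TransNet method of Guo, He, Chang and Ma, each local curator debiases a network that has been perturbed by randomized response. The curator keeps the resulting $n\times n$ matrix and sends only its $K$ leading eigenvectors to a server. We ask how much of the perturbed network stays behind. For exact eigenvectors, the answer is nothing. For every input network and every rational privacy budget $\epsilon$, with high probability the transmitted eigenspace determines all $\binom n2$ perturbed entries, even when $K=1$. The server can compute them in polynomial time from polynomially many digits. The cause is the debiasing step, which brings in the transcendental number $e^{\epsilon}$. The proof also needs a new random matrix theorem: after any graph is randomly perturbed, with high probability none of its eigenvectors is orthogonal to a prescribed vector. This extends the O'Rourke–Touri solution of Godsil's conjecture from $G(n,1/2)$ to arbitrary base graphs and arbitrary vectors. Consequently, the exact eigenspace is asymptotically no more private than the whole perturbed network, and it supports every analysis that a centralized server could perform.

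## 1 Introduction

Networks held by hospitals, companies and online platforms are commonly summarized by a few eigenvectors. These vectors carry the community structure and consist of $nK$ numbers, whereas the network has $\binom n2$ entries. They are therefore a natural message to send when networks are stored at different sites.

Guo et al. (2025) build their transfer-learning method, TransNet, on this message. A data provider flips edges by randomized response (RR) and passes the perturbed network $\tilde A$ to a local curator. The curator forms a debiased matrix $\hat A$, keeps it, and sends its $K$ leading eigenvectors $\hat U$ to an honest-but-curious server. The privacy guarantee for $\hat U$ is inherited from RR by post-processing.

This design raises a question: *what does the curator know that the server does not?* One expects the discarded $n-K$ eigenvectors to matter in two ways. Their absence should make an individual edge harder to detect. It should also cost statistical information when the communities are too weak to appear in the leading eigenvectors.

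We show that both expectations fail for the exact message, because $\hat U$ determines $\tilde A$. There are two obstacles to proving this. First, the classical way to obtain all eigenvectors from one is Galois conjugation. This requires an irreducible characteristic polynomial, which is hard to establish for random symmetric matrices. We use the debiasing constant to replace irreducibility over $\mathbb Q$ by *controllability*. Second, the known proof that random graphs are controllable relies on a sign symmetry that RR-perturbed networks lack.

We make three contributions.

- First, we prove that for every input network, with high probability, $\tilde A$ is the only graph compatible with the transmitted eigenspace. This holds for all $1\le K\le n-1$ and whenever $e^\epsilon$ is transcendental, in particular for every rational $\epsilon>0$. No eigenvalues, eigengap or block model are needed.

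- Second, we prove that a random graph with arbitrary independent edge probabilities, bounded away from 0 and 1, is controllable from any fixed nonzero vector. The failure probability is stretched-exponentially small.

- Third, we give a polynomial-time algorithm that recovers $\tilde A$ from $n^9$ binary digits of each entry of $\hat U$. We also derive the consequences for the privacy and accuracy of eigenspace messages.

These results do not contradict the privacy guarantee of TransNet, since it is the perturbed network that is recovered. Nor are they an attack at machine precision: for fixed $K$, order $n$ digits are necessary. They show that any information withheld from the server is withheld by rounding or added noise, and not by the eigendecomposition.

### 1.1 Related work

Spectral methods for RR-perturbed networks are studied by Hehir et al. (2022), Chakraborty et al. (2024) and Guo et al. (2025), who obtain privacy of the spectral output by post-processing. Mironov (2012) showed in a different setting that low-order digits matter for privacy.

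De Castro et al. (2017) recover a graph from its full set of eigenspaces by searching for matrices that commute with them. We use the same commutation criterion with a single spectral projector. Nguyen-Cong et al. (2026) study the reconstruction of topology from shared spectral embeddings. Ferber et al. (2023) prove irreducibility of the characteristic polynomial of uniform symmetric $\pm1$ matrices under the extended Riemann hypothesis. Van Dam et al. (2007) note that the spectrum of $S-s\mathbf 1\mathbf 1^\top$ at one irrational $s$ determines it at every $s$, and our argument is related in spirit. Lattice reduction has been used to exploit high-precision statistical data by Zadik et al. (2022), among others. We know of no earlier theorem that recovers a dense random graph exactly from a bounded number of eigenvectors.

Godsil (2012) conjectured that almost all graphs are controllable from the all-ones vector. O'Rourke and Touri (2016) proved this for $G(n,1/2)$, with failure probability $O(n^{-a})$ for every $a$. Their general result requires identically and symmetrically distributed entries, and a vector whose coordinates are mostly nonzero rationals of bounded height. Coordinate vectors and independent random vectors are treated by Tao and Vu (2017) and O'Rourke and Touri (2015), and non-Hermitian matrices by Luh and O'Rourke (2021). These results do not give controllability of an RR-perturbed network from the all-ones vector. Its entries are skewed and not identically distributed, and its mean matrix can have full rank.

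### 1.2 Organization

Section 2 describes the setting. Sections 3, 4 and 5 present the reconstruction theorem, the controllability theorem and the algorithm. Section 6 gives the implications for TransNet, and Section 7 concludes. All proofs are in the Supplementary Materials.

## 2 Problem formulation

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, $J=\mathbf 1\mathbf 1^\top$, and $[X,Y]=XY-YX$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. A matrix is *hollow* if it is symmetric with zero diagonal, and an adjacency matrix is a hollow 0/1 matrix.

Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $\epsilon$, or on $p$ in Theorem 2. Quantitative statements assume that $n$ is large in terms of the same parameter. We put $\gamma_n=\exp(-cn^{1/100})$.

### 2.2 Data generating process and debiasing

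**Network model.** The input is an arbitrary fixed $n\times n$ adjacency matrix $A$. The results therefore apply, conditionally, to each source or target network in the model of Guo et al. (2025).

**Perturbation.** Fix $\epsilon>0$ and let
$$t=\frac1{1+e^{\epsilon}} .$$
RR flips each entry $A_{ij}$, $i<j$, independently with probability $t$. The result is the adjacency matrix $\tilde A$. As in TransNet, the server knows $\epsilon$.

**Debiasing.** The curator computes
$$\hat A=\frac{\tilde A-tJ+tI}{1-2t},$$
which has expectation $A$. Its eigenvectors are those of $\tilde A-tJ$.

**Message.** Number the eigenvalues in increasing order. Call $T\subset[n]$ an *arc* if $1\le|T|\le n-1$ and its elements are consecutive modulo $n$. The curator sends a matrix $\hat U$ of orthonormal eigenvectors whose indices form an arc $T$, and we write $\Pi=\hat U\hat U^\top$. The arc may depend on the data. This covers the $K$ largest eigenvalues, the $K$ largest in absolute value, and any single eigenvector.

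### 2.3 Differential privacy

**Definition 1** (Dwork and Roth, 2014). Let $A,A'$ differ in one edge. A mechanism $\mathcal M$ is *$(\epsilon',\delta)$-private at $(A,A')$* if
$$\mathbb P(\mathcal M(A)\in\mathcal O)\le e^{\epsilon'}\,\mathbb P(\mathcal M(A')\in\mathcal O)+\delta$$
for all events $\mathcal O$, and the same holds with $A$ and $A'$ exchanged. Edge differential privacy requires this at every such pair.

RR is $(\epsilon,0)$-private at every pair, and hence so is $\hat U$. For $0\le\epsilon'<\epsilon$, the smallest admissible $\delta$ for RR is $(e^\epsilon-e^{\epsilon'})/(1+e^\epsilon)$.

## 3 Reconstruction

This section shows that $\Pi$ identifies $\tilde A$. We need one assumption and one definition.

**Assumption 1** (Privacy budget). The number $e^\epsilon$, and hence $t$, is transcendental.

By the Hermite–Lindemann theorem, Assumption 1 holds for every rational or algebraic $\epsilon>0$. It fails for only countably many budgets.

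**Definition 2** (Controllability). A real symmetric matrix $S$ is *controllable from $b$* if no eigenvector of $S$ is orthogonal to $b$. Equivalently, $b,Sb,\dots,S^{n-1}b$ span $\mathbb R^n$. In that case $S$ has simple spectrum.

The first result is deterministic.

**Proposition 1.** *Suppose Assumption 1 holds, and let $S$ be an adjacency matrix that is controllable from $\mathbf 1$. Then $S-tJ$ has simple spectrum. If $\Pi$ is its spectral projector for an arc, then the only hollow integer matrix commuting with $\Pi$ is zero.*

The idea is that an algebraic identity which holds at a transcendental $t$ persists when $t$ is moved. Moving $t$ once around the projective line shifts the eigenvalue indices cyclically. A relation between the transmitted eigenvectors and the discarded ones thus spreads to every pair of eigenvectors.

**Theorem 1** (Lossless message). *Suppose Assumption 1 holds. For every input $A$, with probability at least $1-\gamma_n$, the following holds for all arcs simultaneously: $\tilde A$ is the only adjacency matrix $X$ such that*
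$$[X-tJ,\Pi]=0 .$$
*In particular, one decoder, depending only on $n$ and $\epsilon$, recovers $\tilde A$ from $\hat U$ with probability at least $1-\gamma_n$.*

**Remark 1.** The decoder uses only the span of $\hat U$. It therefore also applies after the Procrustes alignment in TransNet. Some failure probability is unavoidable, since all sufficiently dense regular graphs $\tilde A$ give the same constant leading eigenvector.

**Remark 2.** Proposition 1 is false for rational $t$, because an integer multiple of $S-tJ+tI$ then commutes with $\Pi$. This includes the non-debiased matrix. It also includes budgets specified through a rational retention probability, such as the value $0.95$ in the simulations of Guo et al. We do not know whether Theorem 1 holds in those cases.

## 4 Controllability

To apply Proposition 1, we must show that RR makes every network controllable with high probability. We prove a more general statement.

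**Theorem 2.** *Fix $p\in(0,1/2]$. Let $S$ be a random $n\times n$ adjacency matrix whose entries above the diagonal are independent and satisfy*
$$p\le\mathbb P(S_{ij}=1)\le 1-p. \tag{1}$$
*For every fixed $b\in\mathbb R^n\setminus\{0\}$, the matrix $S$ is controllable from $b$ with probability at least $1-\gamma_n$. The constants do not depend on $b$.*

**Remark 3.** The perturbed network satisfies (1) with $p=t$, whatever $A$ is. The freedom in $b$ has other uses. A union bound over differences of coordinate vectors shows that, with high probability, every eigenvector of $S$ has $n$ distinct coordinates.

**Remark 4.** The proof exposes one column of $S$. An eigenvector orthogonal to $b$ forces this column to satisfy one linear and one quadratic equation, both depending on the unknown eigenvalue. We show that the two equations hold to accuracy $r$ with probability at most about $r^{3/2}$. This is small enough for a union bound over about $1/r$ candidate eigenvalues.

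## 5 Algorithm

Theorem 1 concerns exact real numbers and an exhaustive search. We now remove both requirements, starting with a quantitative form of Proposition 1.

**Proposition 2.** *Let $\epsilon$ be rational, and let $S$ and $\Pi$ be as in Proposition 1. Every nonzero hollow integer matrix $D$ with entries at most $2^{n^2}$ in absolute value satisfies*
$$\|[D,\Pi]\|\ge\exp(-Cn^8).$$

Identify a hollow matrix with its entries above the diagonal, and consider the linear map
$$\mathcal L(X,s)=[X-stJ,\Pi]\in\mathbb R^{n^2},\qquad (X,s)\in\mathbb R^{\binom n2+1}.$$
It vanishes at $(\tilde A,1)$. Algorithm 1 finds this point by lattice reduction.

> **Algorithm 1.** Recovering the perturbed network
>
> **Input:** the budget $\epsilon$, and the entries of $\hat U$ to accuracy $2^{-n^9}$.
>
> **Step 1 (Commutator).** Put $W=2^{\lfloor n^9/2\rfloor}$. Compute a rational linear map $\tilde{\mathcal L}$ with $\|\tilde{\mathcal L}-\mathcal L\|\le1/W$.
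>
> **Step 2 (Lattice reduction).** Apply the LLL algorithm to the lattice of vectors $(X,s,W\tilde{\mathcal L}(X,s))$ with $(X,s)$ integral. Let $(X,s)$ correspond to the first reduced basis vector.
>
> **Output:** $X/s$, or failure if $s=0$.

**Theorem 3.** *Fix a rational $\epsilon>0$. Algorithm 1 runs in time polynomial in $n$. For every input $A$, with probability at least $1-\gamma_n$ it outputs $\tilde A$, whichever arc was transmitted.*

We have not optimized the exponent 9. Some polynomial precision is necessary, as the following counting bound shows.

**Proposition 3.** *Suppose a decoder, which may know $A$, recovers $\tilde A$ with probability at least $1/2$ from $K$ eigenvectors rounded to $\beta$ binary places. Then*
$$nK(\beta+2)\ge\binom n2\log_2\frac1{1-t}-1 .$$

**Remark 5.** For fixed $K$, Proposition 3 requires order $n$ digits. It does not rule out reconstruction from ordinary floating-point output at moderate $n$. With $n=120$ and $K=3$, as in the simulations of Guo et al., a double-precision message has 23,040 bits and the network has 7,140. We do not prove that recovery is possible at that precision.

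## 6 Implications for TransNet

The first consequence is that the post-processing bound is asymptotically exact at every pair of neighboring networks.

**Corollary 1** (Privacy). *Suppose Assumption 1 holds, and let $A,A'$ be any networks differing in one edge. If the exact eigenspace $\Pi$ is $(\epsilon',\delta)$-private at $(A,A')$ with $0\le\epsilon'<\epsilon$, then*
$$\delta\ge\frac{e^\epsilon-e^{\epsilon'}}{1+e^\epsilon}-(1+e^{\epsilon'})\gamma_n .$$

The second consequence concerns accuracy. Given the eigenspaces of a target and $L$ sources, the server can reproduce any centralized procedure on the perturbed networks, except with probability $(L+1)\gamma_n$. We illustrate this for sources that share the target's communities.

**Corollary 2** (Accuracy). *Let the $L$ sources be independent stochastic block models with common memberships and population matrices $P_l$ whose entries are at most $\rho$. Suppose they use a common budget satisfying Assumption 1. Suppose $\bar P=L^{-1}\sum_lP_l$ has rank $K$, with nonzero eigenvalues at least $c_1n\rho$ in absolute value, and let $U_0$ be an orthonormal basis of its range. From one exact eigenvector per source, the server can form $\bar U$ such that, with probability at least $1-(L+1)\gamma_n$,*
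$$\|\bar U\bar U^\top-U_0U_0^\top\|\le\frac C{c_1}\left(\frac1{\sqrt{Ln\rho^2}}+\frac1n\right).$$

**Remark 6.** For fixed $\epsilon$, Proposition 1 of Guo et al. gives the rate $\sqrt{\log n/(Ln\rho^2)}$ under conditions that include $n\rho^2\ge c$. Corollary 2 gives consistency as soon as $Ln\rho^2\to\infty$ and $L\gamma_n\to0$. Thus sources that are individually far too weak to cluster can still be used through their eigenvectors alone. For rational $\epsilon$, both corollaries also hold for messages accurate to $n^9$ digits.

## 7 Conclusion

We asked what a curator withholds by sending the leading eigenspace of a debiased RR-perturbed network. When $e^\epsilon$ is transcendental, with high probability the exact eigenspace withholds nothing. For rational $\epsilon$ it can be decoded in polynomial time. Any analysis that credits this message with more privacy, or less information, than the perturbed network must therefore account for its numerical precision.

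Two questions remain open. One is whether Theorem 1 holds for rational flip probabilities. The other is the number of digits required, which for fixed $K$ we have placed only between order $n$ and $n^9$.

## SUPPLEMENTARY MATERIALS

Section A proves the propositions and two technical lemmas. Section B proves the theorems and corollaries. Section C states the published results that we use.

### A Proofs of propositions and technical lemmas

#### Proof of Proposition 1

Define
$$f(x)=\det(xI-S),\qquad w(x)=\operatorname{adj}(xI-S)\mathbf 1,\qquad g(x)=\mathbf 1^\top w(x).$$
These have integer coefficients. The entries of $w$ have degree at most $n-1$, and $g$ has degree exactly $n-1$. For every $s$, we have $\det(xI-S+sJ)=f(x)+sg(x)$. If $(\mu_k,v_k)$ are orthonormal eigenpairs of $S$, then
$$\frac{g(x)}{f(x)}=\sum_{k=1}^n\frac{(\mathbf 1^\top v_k)^2}{x-\mu_k}.$$
By controllability, the $\mu_k$ are distinct and the numerators are positive. Hence $f$ and $g$ are coprime. Moreover, $g/f$ has $n$ simple poles, a simple zero at infinity, and a negative derivative at all other real points.

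It follows that $\varphi=-f/g$ is an $n$-sheeted real-analytic covering of the circle $\mathbb R\cup\{\infty\}$ by itself, with nonvanishing derivative. For real $s$, the fiber $\varphi^{-1}(s)$ is the spectrum of $S-sJ$, which is therefore simple. Let $\tau$ send each point to the next point of its fiber in cyclic order. This is a deck transformation, so it is real-analytic.

If $x\in\varphi^{-1}(s)$ with $s$ real, then
$$(xI-S+sJ)w(x)=(f(x)+sg(x))\mathbf 1=0,\qquad \mathbf 1^\top w(x)=g(x)\ne0 .$$
Thus $w(x)$ is an eigenvector of $S-sJ$ for the eigenvalue $x$.

Let $D$ be a hollow integer matrix commuting with $\Pi$, and put
$$\Phi(x,y)=w(x)^\top Dw(y)\in\mathbb Z[x,y].$$
Let $\lambda_1<\dots<\lambda_n$ be the eigenvalues of $S-tJ$. Then $\Phi(\lambda_i,\lambda_j)=0$ whenever $i\in T$ and $j\notin T$.

Fix $k\in[n-1]$. There is $i\in T$ with $i+k\notin T$ modulo $n$: after rotating $T$ to $\{1,\dots,K\}$, take $i=\max(1,K+1-k)$. Set $x_0=\lambda_i$ and $y_0=\tau^kx_0$, so that $\Phi(x_0,y_0)=0$. The number $x_0$ is transcendental because $\varphi(x_0)=t$.

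The polynomial $\Psi(x,y)=f(x)g(y)-g(x)f(y)$ vanishes at $(x,\tau^kx)$ for all $x$ near $x_0$. Let $\Psi_1$ be an irreducible factor of $\Psi$ in $\mathbb Q[x,y]$ that vanishes at $(x_0,y_0)$. Since $x_0$ is transcendental, Gauss's lemma shows that $\Psi_1(x_0,\cdot)$ is a minimal polynomial of $y_0$ over $\mathbb Q(x_0)$, and hence that $\Psi_1$ divides $\Phi$.

Also, $\Psi(x_0,y)=-g(x_0)(f(y)+tg(y))$ has simple roots. So $\Psi/\Psi_1$ does not vanish near $(x_0,y_0)$. Therefore $\Psi_1(x,\tau^kx)=0$, and hence $\Phi(x,\tau^kx)=0$, for all $x$ near $x_0$.

Since $\Phi$ has degree at most $n-1$ in each variable, the function
$$x\mapsto\frac{\Phi(x,\tau^kx)^2}{(1+x^2)^{n-1}\,(1+(\tau^kx)^2)^{n-1}}$$
is real-analytic on the whole circle. It vanishes on an interval, so it vanishes identically.

This holds for every $k\in[n-1]$. Hence, for every real $s$, the matrix $D$ is diagonal in the eigenbasis of $S-sJ$. Taking $s=0$ and $s=1$ shows that $D$ commutes with $S$ and $J$. The latter gives $D\mathbf 1=\kappa\mathbf 1$ for some $\kappa$, and then $DS^j\mathbf 1=\kappa S^j\mathbf 1$ for all $j$. By controllability, $D=\kappa I$. Since $D$ is hollow, $D=0$. ∎

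#### Proof of Proposition 2

Define $\Phi$ from $D$ as above. For complex $s$, let $\lambda_1(s),\dots,\lambda_n(s)$ be the roots of the monic polynomial $f+sg$. By the theorem on symmetric polynomials,
$$Q(s,Y)=\prod_{i,j=1}^n\bigl(Y-\Phi(\lambda_i(s),\lambda_j(s))\bigr)\in\mathbb Z[s,Y].$$

For $|s|\le1$ we have $|\lambda_i(s)|\le2n$, and so $\|w(\lambda_i(s))\|\le(3n)^n$. Each value of $\Phi$ in the product then has modulus at most $\Gamma=n2^{n^2}(3n)^{2n}$. By Cauchy's estimate, the coefficients of $Q$ are at most $(1+\Gamma)^{n^2}=e^{O(n^4)}$ in absolute value.

As $|s|\to\infty$, $n-1$ of the roots converge to the roots of $g$, and the remaining root is $O(|s|)$. Hence $Q$ has degree at most $2n(n-1)\le 2n^2$ in $s$.

By Proposition 1, $[D,\Pi]\ne0$. So there are $i\in T$ and $j\notin T$ with $\Phi(\lambda_i,\lambda_j)\ne0$ at $s=t$. The product of the nonzero roots of $Q(t,\cdot)$ equals $\pm Q_*(t)$, where $Q_*\in\mathbb Z[s]$ is one of the coefficients of $Q$ as a polynomial in $Y$.

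Apply Lemma S5 at $x=e^\epsilon$ to the nonzero integer polynomial $(1+x)^{2n^2}Q_*(1/(1+x))$. Its degree is at most $2n^2$ and its coefficients are $e^{O(n^4)}$. We obtain $|Q_*(t)|\ge\exp(-Cn^8)$. Finally,
$$\|[D,\Pi]\|\ge\frac{|\Phi(\lambda_i,\lambda_j)|}{\|w(\lambda_i)\|\,\|w(\lambda_j)\|}\ge\frac{|Q_*(t)|}{\Gamma^{n^2}(3n)^{2n}}\ge\exp(-Cn^8).\qquad∎$$

#### Proof of Proposition 3

The rounded message takes at most $2^{nK(\beta+2)}$ values. After fixing the decoder's randomness, it therefore has at most that many outputs. Each graph equals $\tilde A$ with probability at most $(1-t)^{\binom n2}$. Thus $1/2\le2^{nK(\beta+2)}(1-t)^{\binom n2}$. ∎

#### Two technical lemmas

Write $\|x\|_{\mathbb T}$ for the Euclidean distance from a number or vector $x$ to the integer lattice of the same dimension. If $X$ has independent Bernoulli coordinates with means in $[p,1-p]$, then
$$\bigl|\mathbb E\,e^{2\pi\mathrm i\,x^\top X}\bigr|\le\exp(-4p\|x\|_{\mathbb T}^2). \tag{S1}$$
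Indeed, a coordinate with mean $p'$ contributes a factor whose squared modulus is $1-4p'(1-p')\sin^2(\pi x_j)\le1-8p\|x_j\|_{\mathbb T}^2$.

In both lemmas, $N$ is large and
$$\alpha=N^{1/3},\qquad H=\exp(N^{0.01}).$$

**Lemma S1.** *Let $X$ be as in (S1), let $V$ be a matrix with $d\in\{1,2\}$ columns, and let $r\ge1/H$. Suppose $\|V\theta\|_{\mathbb T}\ge N^{0.05}$ whenever $N^7\le\|\theta\|\le1/r$. Then*
$$\sup_x\,\mathbb P(\|V^\top X-x\|_\infty\le2r)\le C(N^7r)^d .$$

*Proof.* By Lemma S3(a) and (S1), the probability is at most $Cr^dN^{7d}+C\exp(-4pN^{0.1})$. The second term is at most $CH^{-2}$, which the first term absorbs. ∎

The next lemma verifies the hypothesis of Lemma S1. Measuring arithmetic structure by distance to the lattice follows Rudelson and Vershynin (2008), and conditioning on all but a block of columns follows Vershynin (2014). The sumset count adapts ideas of Halász (1977) and Nguyen and Vu (2011). Describing a vector through a small set of its coordinates is in the spirit of Campos et al. (2021). Here the count must also allow for an arbitrary mean matrix and eigenvalues as large as $N$.

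**Lemma S2.** *Let $M$ be an $N\times N$ random adjacency matrix as in Theorem 2, and fix $b\in\mathbb R^N$. Call $v$ an* almost-solution *if there are $\lambda\in[-2N,2N]$ and $E\subset[N]$ with $|E|\le\sqrt N$ such that $(M-\lambda I)v$ agrees with a multiple of $b$ outside $E$. With probability at least $1-e^{-cN}$, every almost-solution with $N^5\le\|v\|\le H$ satisfies $\|v\|_{\mathbb T}>\alpha$.*

*Proof.* **Step 1: a covering.** By Lemma S4, $\|M-\mathbb EM\|\le C_0\sqrt N$ with probability at least $1-4e^{-N}$. Define the deterministic symmetric set
$$\mathcal K=\{(\mathbb EM)y+x:\ \|y\|\le1,\ \|x\|\le(C_0+3)\sqrt N\}.$$
On that event,
$$My+x\in\mathcal K\quad\text{whenever }\|y\|\le1\text{ and }\|x\|\le3\sqrt N. \tag{S2}$$

Let $s_i$ be the singular values of $\mathbb EM$, so that $\sum_is_i^2\le N^2$. The $\sqrt N$-neighborhood of $\mathcal K$ lies in an ellipsoid with semiaxes $(2s_i^2+CN)^{1/2}$. By the arithmetic-geometric mean inequality, this ellipsoid has volume at most $C^N$. Hence $\mathcal K$, and each of its coordinate projections, is covered by $C^N$ axis-parallel cubes of side $1/8$.

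**Step 2: almost-solutions are spread out.** We show that, with probability at least $1-e^{-cN}$, every unit almost-solution has at least $N^{0.98}$ coordinates of modulus at least $N^{-3}$.

Suppose $v$ has fewer. Round its coordinates toward zero to multiples of $N^{-3}$, obtaining $v'$. Given $E$, the restriction of $(M-\lambda I)v$ to $E^c$ lies on a fixed line and has norm at most $3N$. Round this vector and $\lambda$ to grids of mesh $N^{-2}$, obtaining $y$ and $\lambda'$. Then
$$|((M-\lambda'I)v')_i-y_i|\le1/N\qquad(i\notin E). \tag{S3}$$

There are $\exp(O(N^{0.98}\log N))$ choices of $(v',E,\lambda',y)$. Fix one, and choose $j$ with $|v'_j|\ge1/(2\sqrt N)$. Condition on all entries except the $M_{ij}$ with $i\notin E\cup\operatorname{supp}v'$. For each such $i$, at most one value of $M_{ij}$ satisfies (S3). So (S3) has probability at most $(1-p)^{N/2}$, and a union bound proves the claim.

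**Step 3: a small set containing most coordinates.** Suppose the events of Steps 1 and 2 hold, and that an almost-solution with $N^5\le\|v\|\le H$ can be written as
$$v=z+\xi,\qquad z\in\mathbb Z^N,\quad\|\xi\|\le\alpha .$$
Put $m=\lceil N^{0.95}\rceil$ and $k=\lceil N^{0.46}\rceil$.

At least $N^{0.98}$ coordinates of $z$ have modulus in $[N^2/2,2H]$. List the coordinates by decreasing modulus, and cut the first $\lfloor N^{0.98}\rfloor$ into runs of length $3m$. The number of complete runs has order $N^{0.03}$, which exceeds $\log_2(2H)$. So in some run all moduli are within a factor 2 of each other.

Let $I_0$ be the set of indices preceding that run, and let $R$ be the largest modulus in the run. Then $|I_0|\le N^{0.98}$ and $R\ge N^2/2$. Outside $I_0$ we have $|z_j|\le R$, and at least $3m$ of these indices have $|z_j|\ge R/2$.

For $I\subset[N]$, define
$$\omega(I)=\int_0^1\exp\Bigl(-4p\sum_{j\in I}\|\theta z_j\|_{\mathbb T}^2\Bigr)\,d\theta .$$
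The range $\theta\le1/(2H)$ shows that $\omega(I)\ge c/H$. Start with a set $I$ of $m$ indices from the chosen run. While some $j\notin I_0\cup I$ satisfies $\omega(I\cup\{j\})\le(1-N^{-0.93})\,\omega(I)$, add it to $I$. There are $O(N^{0.94})$ additions, so the final set has $|I|\le2m$.

Let $\mu$ be the probability measure on $[0,1]$ with density proportional to the integrand of the final $\omega(I)$. Define
$$\mathcal B=\{a\in\mathbb Z:\ \mathbb E_\mu\|\theta a\|_{\mathbb T}^2\le p^{-1}N^{-0.93}\}.$$
This set is symmetric, contains 0, and depends only on $z_I$. The stopping rule and the inequality $1-e^{-x}\ge x/2$ on $[0,1]$ give
$$z_j\in\mathcal B\qquad(j\notin I_0\cup I). \tag{S4}$$
In particular, $\mathcal B$ contains some $a_*\ge R/2$.

Write $j\mathcal B$ for the $j$-fold sumset. By Minkowski's inequality, every $a\in2k\mathcal B$ has $\mathbb E_\mu\|\theta a\|_{\mathbb T}^2\le Ck^2N^{-0.93}=o(1)$. Its Fourier coefficient therefore satisfies $|\hat\mu(a)|\ge1/2$. The density of $\mu$ is at most $1/\omega(I)$, so Parseval's identity gives
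$$|2k\mathcal B|\le4/\omega(I). \tag{S5}$$

**Step 4: the union bound.** Put $F=E\cup I_0\cup I$, so that $|F|\le2N^{0.98}$. Round $\lambda$ to $\lambda'\in[-2N,2N]$ on a grid of mesh $1/H$. Round the restriction of $(M-\lambda I)v$ to $E^c$ to a point $y$ of a unit grid on its line. On the coordinates in $F^c$ we then have
$$(M-\lambda'I)v=y+e,\qquad\|e\|\le2 . \tag{S6}$$

Call $(E,I_0,I,z_F,R,\lambda',y)$ the *type* of $v$. Since $|F|\log H=o(N)$, there are at most $C^N$ types. Fix a type with the properties found in Step 3. Put
$$\Lambda=\max(1,|\lambda'|/\sqrt N)\le2\sqrt N,$$
and let $\Delta$ be the largest number of points of $\mathcal B$ in an interval of length $R/(4\Lambda)$. Condition on all entries of $M$ except those joining $F^c$ to $I$.

*(a) The number of candidates for $z$.* We claim that $z_{F^c}$ lies in one of $C^N$ cubes of side $R/(4\Lambda)$, determined by the type and the exposed entries. If $\Lambda=1$, this follows from $|z_j|\le R$.

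Otherwise, let $z^0$ equal $z$ on $I_0$ and zero elsewhere. Then $\|v-z^0\|\le2R\sqrt N$, and on $F^c$ equation (S6) reads
$$\lambda'z=Mz^0-y+\bigl[M(v-z^0)-\lambda'\xi-e\bigr].$$
The vector $Mz^0-y$ is exposed on $F^c$. By (S2), the bracket lies in the projection of $2R\sqrt N\,\mathcal K$. Dividing by $|\lambda'|=\Lambda\sqrt N$ and using Step 1 proves the claim. With (S4), this leaves at most $C^N\Delta^{|F^c|}$ candidates for $z$.

*(b) The probability of one candidate.* On $F^c$, equation (S6) also reads
$$Mz=\lambda'z+y+[e+\lambda'\xi-M\xi].$$
By (S2), the bracket lies in the projection of $\alpha\Lambda\mathcal K$. So $(Mz)_{F^c}$ must fall in one of $C^N$ cubes of side $\alpha\Lambda$ determined by $z$ and the type.

Conditionally, the coordinates of $(Mz)_{F^c}$ are independent integers. Each falls in a given interval of length $\alpha\Lambda$ with probability at most
$$\sigma=\min\{2\alpha\Lambda\,\omega(I),\ C/\sqrt m\}.$$
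The first bound follows from Fourier inversion and (S1). The second is Lemma S3(b), since $m$ indices in $I$ have $|z_j|\ge R/2>\alpha\Lambda$. The candidate thus has probability at most $C^N\sigma^{|F^c|}$.

*(c) Comparing the two.* We show that $\Delta\sigma\le N^{-0.08}$. If $\Delta=1$, this follows from $\sigma\le C/\sqrt m$.

If $\Delta\ge2$, let $\mathcal B_1$ be a set of $\Delta$ points of $\mathcal B$ in an interval of length $R/(4\Lambda)$, and put $k_1=\min(k,\lfloor\Lambda\rfloor)$. The sumset $k_1\mathcal B_1$ has at least $k_1(\Delta-1)+1\ge k_1\Delta/2$ elements and diameter at most $R/4<a_*$. Its translates by $0,a_*,\dots,(k-1)a_*$ are therefore disjoint subsets of $2k\mathcal B$. By (S5), $\Delta\,\omega(I)\le8/(kk_1)$. Hence
$$\Delta\sigma\le\frac{16\alpha\Lambda}{kk_1}\le\frac{C\alpha\sqrt N}{k^2}\le CN^{5/6-0.92}\le N^{-0.08}.$$

Summing over types and candidates gives probability at most $C^NN^{-0.04N}\le e^{-N}$. Adding the failure probabilities of Steps 1 and 2 completes the proof. ∎

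### B Main proofs

We prove Theorem 2 first, since the other results use it.

#### Proof of Theorem 2

Put $N=n-1$ and $H=\exp(N^{0.01})$, and set
$$\eta=H^{-1/2},\qquad\zeta=\eta^{0.01},\qquad r=\eta^{0.97}.$$

**Step 1: two equations for one column.** Suppose a unit eigenvector $u$ of $S$, with eigenvalue $\lambda$, is orthogonal to $b$. Some coordinate of $u$ has modulus at least $n^{-1/2}$. At the cost of a factor $n$ in the probability, assume it is the last. Write
$$S=\begin{pmatrix}M&X\\X^\top&0\end{pmatrix},\qquad u\propto\begin{pmatrix}y\\1\end{pmatrix},\qquad b=\begin{pmatrix}b'\\-\kappa\end{pmatrix},$$
where $\|y\|\le\sqrt n$ and $X$ is independent of $M$. If $b'=0$, orthogonality is impossible. Otherwise rescale $b$ so that $\|b'\|=1$. Then
$$(\lambda I-M)y=X,\qquad X^\top y=\lambda,\qquad b'^\top y=\kappa . \tag{S7}$$
From now on, condition on a matrix $M$ that satisfies the conclusion of Lemma S2 for $b'$.

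Fix an orthonormal eigenbasis of $M$. Multiples of its vectors are almost-solutions. By Lemma S1, outside an event of probability $CN^8\zeta$, every basis vector $v$ has $|v^\top X|>\zeta$. The first equation in (S7) then gives $\|(\lambda I-M)^{-1}\|\le\sqrt n/\zeta$.

Choose $\lambda'\in\eta\mathbb Z\cap[-n,n]$ within $\eta$ of $\lambda$, and put $G=(\lambda'I-M)^{-1}$ and $a=Gb'$. The resolvent identity gives
$$\|G\|\le2\sqrt n/\zeta,\qquad\|G-(\lambda I-M)^{-1}\|\le2n\eta^{0.98}.$$
By (S7), $X$ then satisfies
$$|a^\top X-\kappa|\le r,\qquad|X^\top GX-\lambda'|\le r . \tag{S8}$$
Fix a grid point $\lambda'$ with $\|G\|\le2\sqrt n/\zeta$. We bound the probability of (S8).

**Step 2: splitting the coordinates.** We have $\|Gx\|\ge\|x\|/(3N)$ for all $x$. So for $N^7\le|\theta|\le1/r$, the vector $\theta a$ is an almost-solution with norm in $[N^5,H]$. Hence $\sum_j\|\theta a_j\|_{\mathbb T}^2>N^{2/3}$.

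Form a set $E$ by including each index independently with probability $1/(2\sqrt N)$. For each such $\theta$, Chernoff's inequality gives $\|\theta a_E\|_{\mathbb T}^2\ge N^{1/6}/4$, except with probability $\exp(-cN^{1/6})$. Take a union bound over a grid of values of $\theta$ with mesh $1/\|a\|$. This grid has at most $H$ points, and passing to the nearest grid point changes $\|\theta a_E\|_{\mathbb T}$ by at most 1. We can therefore fix a set $E$, depending only on $M$ and $\lambda'$, such that $\sqrt N/4\le|E|\le\sqrt N$ and
$$\|\theta a_E\|_{\mathbb T}\ge N^{0.05}\qquad(N^7\le|\theta|\le1/r). \tag{S9}$$

**Step 3: decoupling.** We use the decoupling argument of Costello et al. (2006), while retaining the linear equation. Write $X=Y+Z$, with $Z$ supported on $E$ and $Y$ on $E^c$. Let $Z'$ be an independent copy of $Z$, and put $d=Z-Z'$.

By the Cauchy–Schwarz inequality, the squared probability of (S8) is at most the probability that both $Y+Z$ and $Y+Z'$ satisfy it. Subtracting the two sets of inequalities, we see that this implies
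$$|a^\top d|\le2r,\qquad|a^\top Y-x_1|\le r,\qquad|(Gd)^\top Y-x_2|\le r, \tag{S10}$$
where $x_1,x_2$ depend only on $(Z,Z')$. By (S9) and Lemma S1, the first inequality has probability at most $CN^7r$.

Call $d\in\{0,\pm1\}^N$ *bad* if its distance to the line $\mathbb Rb'$ is less than $1/4$. There are at most three bad vectors. To see this, let $d_0$ be one with the longest projection on the line. Every bad $d$ is at distance less than $1/2$ from $\vartheta d_0$ for some $|\vartheta|\le1$, and coordinatewise rounding gives $d\in\{0,\pm d_0\}$. Hence $Z-Z'$ is bad with probability at most $3(1-p)^{|E|}\le r^3$.

Fix $(Z,Z')$ with $d$ not bad. For $\theta\in\mathbb R^2$, put $x=\theta_1b'+\theta_2d$. Then $|\theta_2|\le4\|x\|$ and $|\theta_1|\le\|x\|+\sqrt N|\theta_2|$, so $\|\theta\|\le9\sqrt N\|x\|$.

If $N^7\le\|\theta\|\le1/r$, it follows that $Gx=\theta_1a+\theta_2Gd$ has norm in $[N^5,H]$. It is an almost-solution because $d$ is supported on $E$. Thus
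$$\|(Gx)_{E^c}\|_{\mathbb T}^2\ge N^{2/3}-|E|\ge N^{0.1}.$$
By Lemma S1 in dimension two, the last two inequalities in (S10) have conditional probability at most $CN^{14}r^2$.

Consequently (S10) has probability at most $CN^{21}r^3$, and (S8) has probability at most $CN^{11}r^{3/2}$.

**Step 4: summing.** There are at most $3n/\eta$ grid points, and $r^{3/2}/\eta=\eta^{0.455}$. The total failure probability is at most
$$n\bigl(e^{-cN}+CN^8\eta^{0.01}+CN^{12}\eta^{0.455}\bigr)\le\exp(-cn^{1/100}).\qquad∎$$

#### Proof of Theorem 1

By Theorem 2 with $p=t$, the matrix $\tilde A$ is controllable from $\mathbf 1$ with probability at least $1-\gamma_n$. We always have $[\tilde A-tJ,\Pi]=0$. If an adjacency matrix $X$ satisfies the same equation, then $X-\tilde A$ is a hollow integer matrix commuting with $\Pi$. Proposition 1 gives $X=\tilde A$. ∎

#### Proof of Theorem 3

The input determines $\mathcal L$ to operator-norm accuracy $n^{O(1)}2^{-n^9}\le1/W$, and $t$ can be computed to the required accuracy in polynomial time. Together with Lemma S6, this gives the running time.

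Suppose $\tilde A$ is controllable from $\mathbf 1$, which has probability at least $1-\gamma_n$. The lattice vector corresponding to $(\tilde A,1)$ has length at most $2n$. By Lemma S6, Step 2 returns a nonzero vector of length at most $\ell=2n\cdot2^{n^2/4}$.

Put $D=X-s\tilde A$. Its entries are at most $2\ell\le2^{n^2}$ in absolute value, and
$$\|[D,\Pi]\|\le\|\mathcal L(X,s)\|\le2\ell/W<\exp(-Cn^8).$$
Proposition 2 forces $D=0$. Since $(X,s)\ne0$, we have $s\ne0$ and $X/s=\tilde A$. ∎

#### Proofs of Corollaries 1 and 2

For Corollary 1, suppose $A_{ij}=1$ and $A'_{ij}=0$. Consider the event that the decoder of Theorem 1 returns a graph containing the edge $\{i,j\}$. Its probability is at least $1-t-\gamma_n$ under $A$ and at most $t+\gamma_n$ under $A'$. Substituting into Definition 1 gives the bound.

For Corollary 2, the server decodes all $L$ perturbed networks, which fails with probability at most $L\gamma_n$. It then takes $\bar U$ to be the $K$ eigenvectors of $L^{-1}\sum_l\hat A_l$ whose eigenvalues are largest in absolute value.

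Above the diagonal, the entries of $L^{-1}\sum_l\hat A_l-\bar P$ are independent and centered. By Hoeffding's inequality, their sub-Gaussian norms are at most $C/\sqrt L$. The diagonal entries have modulus at most $\rho$. By Lemma S4, this matrix has norm at most $C\sqrt{n/L}+\rho$, except with probability $4e^{-n}\le\gamma_n$. The Davis–Kahan theorem completes the proof. ∎

### C Auxiliary lemmas

**Lemma S3** (Esseen, 1966; see also Tao and Vu, 2006, Chapter 7).

*(a) For a random vector $\Xi\in\mathbb R^d$, $d\le2$, and $r>0$,*
$$\sup_x\mathbb P(\|\Xi-x\|_\infty\le2r)\le Cr^d\int_{\|\theta\|\le1/r}\bigl|\mathbb Ee^{2\pi\mathrm i\,\theta^\top\Xi}\bigr|\,d\theta .$$

*(b) (Kolmogorov–Rogozin.) Let $X$ be as in (S1), and suppose $m$ coordinates of $z$ have modulus greater than $\ell$. Then $z^\top X$ lies in any given interval of length $\ell$ with probability at most $C/\sqrt{pm}$.*

**Lemma S4** (Vershynin, 2018, Corollary 4.4.8). *Suppose the entries on and above the diagonal of a symmetric $n\times n$ matrix are independent and centered, with sub-Gaussian norms at most $\varsigma$. Then its norm is at most $C\varsigma\sqrt n$ with probability at least $1-4e^{-n}$.*

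**Lemma S5** (Cijsouw, 1974). *For each nonzero algebraic $\epsilon$ there is a constant $C$ with the following property. Every nonzero $Q\in\mathbb Z[x]$ of degree at most $d$, where $d\ge1$, with coefficients at most $h$ in absolute value satisfies*
$$|Q(e^\epsilon)|\ge\exp\{-Cd^2(d+\log h)\}.$$

**Lemma S6** (Lenstra et al., 1982). *Given a rational basis of a lattice of rank $d$, one can find in polynomial time a nonzero lattice vector at most $2^{(d-1)/2}$ times as long as the shortest one.*
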